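\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\tL}{\tilde{\mathbf{L}}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Wasserstein Stability for\\ Generative Models of Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models for graph signals run on graphs that are known only approximately. For continuous-time models driven by a graph filter and a graph neural network, Schmidt and Mateos bounded the Wasserstein distance by which a relative graph perturbation can move the generated distribution. We give a short, self-contained proof of their theorem with the same constants. We divide the squared error between two coupled trajectories by an explicit function of time, and bound the derivative of the quotient by completing a square. One integration then gives the result. The proof needs no Gr\"onwall-type lemma, no Minkowski integral inequality, no treatment of the times at which the trajectories meet, and no prior moment estimate for the perturbed process.
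\end{abstract}

\section{Introduction}

A continuous-time generative model produces a sample by integrating a differential equation from a random initial state. When the samples are signals on a graph, the graph can be built into that equation. Topological Schr\"odinger bridge and flow matching models do so by adding a fixed graph filter to a learned drift, such as a graph neural network (GNN)~\cite{yang,wyrwal}. The graph is usually an estimate, so one wants to know how far its errors can move the law of the output.

Building on the stability theory of GNNs~\cite{gama}, Schmidt and Mateos answered this question first for GNN flows~\cite{SMflow} and then for the combined drift with additive noise~\cite[Thm.~1]{SM}; see also the extended version~\cite{SMlong}. They drive the nominal and perturbed dynamics by common noise, so that the difference $\bz_s$ of the trajectories satisfies
\begin{equation}\label{eq:energy}
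\frac12\frac{d}{ds}\|\bz_s\|^2\leq m_b\|\bz_s\|^2+r_s\|\bz_s\|,\qquad \bz_0=\mathbf{0}.
\end{equation}
Here $m_b$ is a one-sided Lipschitz constant and the random quantity $r_s$ bounds the mismatch between the drifts. The work lies in passing from \eqref{eq:energy}, which is nonlinear in $\|\bz_s\|^2$, to a mean-square bound.

We know of three routes through this step. (i) The argument in~\cite{SM} divides by $\|\bz_s\|$, applies Gr\"onwall's inequality on each path, and then applies Minkowski's integral inequality. The pathwise estimate is classical~\cite[Sec.~I.10]{HNW}, but the division needs justification because $\bz_s$ can vanish. (ii) St\'ephanovitch~\cite[App.~C.2.1]{steph}, bounding sampling errors, takes expectations first and uses the Cauchy--Schwarz inequality and a nonlinear Gr\"onwall lemma. This requires differentiating $\E\|\bz_s\|^2$, and leaves the zeros to that lemma. (iii) Nemeth~\cite[Lemma~A.10]{nemeth} linearizes \eqref{eq:energy} by Young's inequality with a fixed weight. This is the most elementary route, but no fixed weight gives the constant of~\cite{SM} (Section~\ref{sec:weight}).

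Our contribution is a proof as elementary as (iii) that keeps the exact constant. In Section~\ref{sec:stability} we show that, with $\Omega_s=\int_0^s e^{m_b(s-v)}dv$, inequality \eqref{eq:energy} directly gives
\[
\frac{d}{ds}\,\frac{\|\bz_s\|^2}{e^{m_bs}\,\Omega_s}\leq e^{-m_bs}r_s^2 .
\]
The unknown has disappeared from the right-hand side, and both sides are already squares, so it only remains to integrate and take expectations. The theorem, the coupling and the derivation of \eqref{eq:energy} are those of~\cite{SM}. The device we add amounts to Young's inequality with a time-varying weight, which is familiar from ellipsoidal bounds on reachable sets~\cite{schweppe,KV}. Section~\ref{sec:discussion}, on which the proof does not depend, discusses the weight and the hypotheses, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}

\subsection{Graph Signal Processing}

A graph on $N$ nodes is described by a symmetric graph shift operator (GSO) $\bL\in\mathbb{R}^{N\times N}$, for instance its Laplacian or adjacency matrix. Signals are vectors in $\mathbb{R}^N$ with the Euclidean norm. A graph filter is a polynomial in $\bL$, and a GNN $u_{\boldsymbol\theta}(\cdot;\bL)$ alternates such filters with entrywise $1$-Lipschitz activations.

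\subsection{Relative Graph Perturbations}

Write $\mathcal{P}$ for the $N\times N$ permutation matrices. As in~\cite{gama,SM}, a perturbed GSO $\tL$ is related to $\bL$ by
\begin{equation}\label{eq:pert}
\bP^\top\tL\bP=\bL+\tfrac12(\bE\bL+\bL\bE),\qquad \bE=\bE^\top,\quad \bP\in\mathcal{P}.
\end{equation}
Let $(\bE^\star,\bP_0)$ be a solution with the least spectral norm $\|\bE\|_2$, and suppose that $\|\bE^\star\|_2\leq\varepsilon$.

\subsection{Graph-Aware Generative Dynamics}

The model is the stochastic differential equation on $[0,1]$
\begin{equation}\label{eq:sde}
d\bx_t=b_t(\bx_t;\bL)\,dt+\bSig_t\,d\bw_t,\qquad
b_t(\bx;\bL)\coloneqq\bH_t(\bL)\bx+\boldsymbol\alpha_t+u_{\boldsymbol\theta}(g(\bx,t);\bL).
\end{equation}
Here $\bH_t(\bL)$ is a graph filter, the bias $\boldsymbol\alpha_t$ and the diffusion matrix $\bSig_t$ are deterministic, and the conditioning map $g:\mathbb{R}^N\times[0,1]\to\mathbb{R}^N$ is continuous. The standard Brownian motion $\bw$ is independent of $\bx_0\sim p_0$. As in~\cite{SM,SMlong}, the equation is taken to be well posed on both graphs, and $\Phi_t(\bx_0;\bL)$ denotes its unique strong solution.

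\section{Stability Properties}\label{sec:stability}

\subsection{Problem Formulation}

For $\bP\in\mathcal{P}$, let $\pi_t^{\bP}$ be the law of $\Phi_t(\bP^\top\bx_0;\bL)$ and let $\tilde\pi_t^{\bP}$ be the law of $\bP^\top\Phi_t(\bx_0;\tL)$. We compare them in the Wasserstein distance $W_2$, whose square is the infimum of $\E\|\ty-\by\|^2$ over all couplings $(\ty,\by)$ of the two laws. The bound involves the amplification factor $\Omega_t\coloneqq\int_0^te^{m_b(t-s)}ds$ and the nominal moments
\begin{align*}
C_{H,t}&\coloneqq\max_{\bP\in\mathcal{P}}\sup_{s\in[0,t]}\big(\E\|\Phi_s(\bP^\top\bx_0;\bL)\|^2\big)^{1/2},\\
C_{u,t}&\coloneqq\max_{\bP\in\mathcal{P}}\sup_{s\in[0,t]}\big(\E\|g(\Phi_s(\bP^\top\bx_0;\bL),s)\|^2\big)^{1/2}.
\end{align*}
We take these to be finite, as the bound is otherwise vacuous.

\subsection{Permutation Equivariance}

In~\cite{SM}, the drift components, the diffusion matrix and the map $g$ are all permutation equivariant. We need only two consequences of this: for all $\bx$ and $t$,
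\begin{equation}\label{eq:equiv}
\bP_0^\top\bSig_t\bP_0=\bSig_t,\qquad \|g(\bP_0\bx,t)\|=\|g(\bx,t)\|.
\end{equation}

\subsection{Stability}

The theorem has two further hypotheses, structural stability and a one-sided Lipschitz condition. They state that for all $\bx,\by\in\mathbb{R}^N$ and $t\in[0,1]$,
\begin{align}
\|\bP_0^\top b_t(\bx;\tL)-b_t(\bP_0^\top\bx;\bL)\|&\leq\gamma_H\|\bx\|+\gamma_u\|g(\bx,t)\|,\label{eq:struct}\\
\langle b_t(\bx;\tL)-b_t(\by;\tL),\bx-\by\rangle&\leq m_b\|\bx-\by\|^2,\label{eq:osl}
\end{align}
where $\gamma_H=\Gamma_H\varepsilon+\mathcal{O}(\varepsilon^2)$ and $\gamma_u=\Gamma_u\varepsilon+\mathcal{O}(\varepsilon^2)$ are nonnegative and $m_b\in\mathbb{R}$ has either sign.

In terms of the architecture, $\Gamma_H$ and $\Gamma_u$ are defined so that the two terms on the right of \eqref{eq:struct} bound the mismatch of the filter and of the GNN, respectively. Likewise, $m_b=m_H+m_u$ is the sum of their one-sided Lipschitz constants. Adding the defining inequalities gives \eqref{eq:struct} and \eqref{eq:osl}, since the permutation-invariant bias cancels. The constant $m_b$ is common to both graphs, as is used in~\cite{SM} and stated explicitly in~\cite{SMlong}. We need it only for $\tL$; Section~\ref{sec:nominal} treats the case where it is known only for $\bL$.

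\begin{theorem}[Schmidt and Mateos~\cite{SM}]\label{thm:main}
Assume \eqref{eq:equiv}--\eqref{eq:osl}. For every initial distribution $p_0$ and every $t\in[0,1]$,
\begin{equation}\label{eq:main}
\min_{\bP\in\mathcal{P}}W_2\big(\tilde\pi_t^{\bP},\pi_t^{\bP}\big)
\leq\Omega_t\big(\gamma_HC_{H,t}+\gamma_uC_{u,t}\big)
=\Omega_t\big(\Gamma_HC_{H,t}+\Gamma_uC_{u,t}\big)\varepsilon+\mathcal{O}(\varepsilon^2).
\end{equation}
\end{theorem}

\begin{proof}
Drive the nominal equation by $\bw$ and the perturbed one by the standard Brownian motion $\bP_0\bw$. Then $\by_s\coloneqq\Phi_s(\bP_0^\top\bx_0;\bL)$ and $\ty_s\coloneqq\bP_0^\top\Phi_s(\bx_0;\tL)$ have the same initial state and, by \eqref{eq:equiv}, the same noise term. Hence almost every path of $\bz_s\coloneqq\ty_s-\by_s$ is absolutely continuous, with $\bz_0=\mathbf{0}$ and, for almost every $s$,
\[
\dot\bz_s=\bP_0^\top\big[b_s(\bP_0\ty_s;\tL)-b_s(\bP_0\by_s;\tL)\big]
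+\big[\bP_0^\top b_s(\bP_0\by_s;\tL)-b_s(\by_s;\bL)\big].
\]
By \eqref{eq:equiv} and \eqref{eq:struct}, the second bracket has norm at most $r_s\coloneqq\gamma_H\|\by_s\|+\gamma_u\|g(\by_s,s)\|$. Taking the inner product with $\bz_s$ and using \eqref{eq:osl} on the first bracket gives \eqref{eq:energy}.

For $s>0$, set $V_s\coloneqq e^{-m_bs}\|\bz_s\|^2/\Omega_s$. Using $\dot\Omega_s=1+m_b\Omega_s$, then \eqref{eq:energy}, and then $2rq-q^2\leq r^2$, we get
\begin{equation}\label{eq:key}
e^{m_bs}\dot V_s
=\frac{2\langle\bz_s,\dot\bz_s\rangle-2m_b\|\bz_s\|^2}{\Omega_s}-\frac{\|\bz_s\|^2}{\Omega_s^2}
\leq 2r_s\frac{\|\bz_s\|}{\Omega_s}-\frac{\|\bz_s\|^2}{\Omega_s^2}
\leq r_s^2 .
\end{equation}
Also $V_s\to0$ as $s\downarrow0$. Indeed, the right side of \eqref{eq:energy} is continuous and vanishes at $0$, so $\|\bz_s\|^2=o(s)$, while $\Omega_s\sim s$.

Fix $t>0$, the case $t=0$ being trivial, and put $D\coloneqq\gamma_HC_{H,t}+\gamma_uC_{u,t}$. The triangle inequality in $L^2$ gives $\E r_s^2\leq D^2$ for $s\leq t$. Integrating $\dot V_s\leq e^{-m_bs}r_s^2$ and taking expectations, we obtain
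\[
\frac{e^{-m_bt}}{\Omega_t}\,\E\|\bz_t\|^2=\E V_t\leq\int_0^te^{-m_bs}\,\E r_s^2\,ds\leq e^{-m_bt}\,\Omega_tD^2 .
\]
Therefore $W_2(\tilde\pi_t^{\bP_0},\pi_t^{\bP_0})^2\leq\E\|\bz_t\|^2\leq\Omega_t^2D^2$.
\end{proof}

The only denominator in the proof is the deterministic function $\Omega_s$, which is positive for $s>0$, so the trajectories may meet at any set of times. Expectation is exchanged only with the integral of a nonnegative function, so the square integrability of $\bz_t$ is a conclusion and does not have to be checked in advance.

\section{Discussion}\label{sec:discussion}

\subsection{The Choice of Weight}\label{sec:weight}

The last step of \eqref{eq:key} is Young's inequality $2r\|\bz\|\leq\|\bz\|^2/a+ar^2$ with $a=\Omega_s$. It is an equality when $\|\bz_s\|=\Omega_sr_s$, which is exactly how the worst error grows under a constant mismatch.

This worst case occurs within the model. Let $\bL$ be the adjacency matrix of a single edge, so that $\bL^2=\bI$, and let $\tL=(1+\varepsilon)\bL$, which satisfies \eqref{eq:pert} with $\bE=\varepsilon\bI$. Take $\bH_t=m_b\bI$, no bias or noise, and the linear network $u_{\boldsymbol\theta}(\bx;\mathbf{S})=(\mathbf{S}^2-\bI)\bx$. Then
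\begin{equation}\label{eq:example}
b_t(\bx;\bL)=m_b\bx,\qquad b_t(\bx;\tL)=m_b\bx+\gamma_u\,g(\bx,t),\qquad \gamma_H=0,\quad\gamma_u=2\varepsilon+\varepsilon^2 .
\end{equation}
With $g\equiv\mathbf{1}$ and $\bx_0=\mathbf{0}$, the two outputs are $\mathbf{0}$ and $\gamma_u\Omega_t\mathbf{1}$ under either permutation. Since $C_{u,t}=\|\mathbf{1}\|$, equality holds in \eqref{eq:main}.

A constant weight $a>0$ cannot follow this trajectory. For $m_b=0$ and $r_s\equiv D>0$, it bounds $\|\bz_t\|^2$ by $a^2(e^{t/a}-1)D^2$. Because $e^v-1\geq v+v^2/2+v^3/6>1.3\,v^2$ for $v>0$, this exceeds $1.3\,t^2D^2$ for every $a$ and $t>0$, whereas the theorem requires $t^2D^2$.

The shortcut does give up one intermediate estimate. Routes (i) and (ii) pass through the bound $\int_0^te^{m_b(t-s)}(\E r_s^2)^{1/2}ds$, while \eqref{eq:key} gives the possibly larger $\big(\Omega_t\int_0^te^{m_b(t-s)}\E r_s^2\,ds\big)^{1/2}$. The two agree once $\E r_s^2$ is replaced by its supremum, as it is in Theorem~\ref{thm:main}.

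\subsection{A Lipschitz Constant for the Nominal Graph Only}\label{sec:nominal}

The one-sided Lipschitz inequality is displayed in~\cite{SM} for $\bL$ alone. Our proof also covers that reading when $g$ is Lipschitz in the signal, as the additive time embeddings of~\cite[Sec.~III]{SMflow} are.

\begin{proposition}
Assume \eqref{eq:equiv}, \eqref{eq:struct}, and \eqref{eq:osl} with $\bL$ in place of $\tL$. If $g(\cdot,t)$ is $\ell$-Lipschitz for every $t$, then
\[
\min_{\bP\in\mathcal{P}}W_2\big(\tilde\pi_t^{\bP},\pi_t^{\bP}\big)\leq\Omega_t\big(\Gamma_HC_{H,t}+\Gamma_uC_{u,t}\big)\varepsilon+\mathcal{O}(\varepsilon^2),\qquad t\in[0,1].
\]
\end{proposition}

\begin{proof}
With the notation of the previous proof, write
\[
\dot\bz_s=\big[b_s(\ty_s;\bL)-b_s(\by_s;\bL)\big]+\big[\bP_0^\top b_s(\bP_0\ty_s;\tL)-b_s(\ty_s;\bL)\big].
\]
The second bracket has norm at most $\gamma_H\|\ty_s\|+\gamma_u\|g(\ty_s,s)\|\leq r_s+\delta\|\bz_s\|$, where $\delta\coloneqq\gamma_H+\ell\gamma_u=\mathcal{O}(\varepsilon)$. So \eqref{eq:energy} holds with $m_b+\delta$ in place of $m_b$, and the rest of the proof applies. This replacement multiplies $\Omega_t$ by at most $e^{\delta}=1+\mathcal{O}(\varepsilon)$, which changes the bound by $\mathcal{O}(\varepsilon^2)$.
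\end{proof}

Under this reading, continuity of $g$ alone is not enough. In \eqref{eq:example}, take $m_b=0$ and let $g$ act entrywise by $x\mapsto x\ln\max\{|x|,1\}$. Let $\bx_0=\xi\mathbf{1}$, where $\xi$ has density proportional to $x^{-3}(\ln x)^{-4}$ on $[e,\infty)$. The nominal drift is zero, and $C_{H,t}$ and $C_{u,t}$ are finite because $\E[\xi^2\ln^2\xi]<\infty$. The perturbed output is $\xi^{\exp(\gamma_ut)}\mathbf{1}$, whose second moment is infinite for all $\varepsilon,t>0$. The Wasserstein distance is then infinite.

\section{Conclusion}\label{sec:conclusion}

We proved the stability theorem of Schmidt and Mateos, with its original constants, by differentiating a single weighted squared error. The weight is built from the amplification factor $\Omega_s$ that appears in the bound itself. With this choice, one completed square replaces the division by the error norm, Gr\"onwall's inequality and Minkowski's integral inequality.

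\end{document}
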